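# A Direct Proof of Asymptotic Normality for Proximal Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal synthetic control (SC) estimator uses proxies of latent factors to estimate SC weights and the treatment effect on a single treated unit. Its asymptotic normality is the main inferential result of Shi, Li, Miao, Hu and Tchetgen Tchetgen (2021). In this note, we derive that result from one identity and the triangle inequality. The argument needs no compact parameter space, preliminary consistency proof or Taylor expansion. Unlike the textbook proof for linear moments, it also never solves for the estimator or inverts a sample matrix. It covers over-identified models and shows that, given a law of large numbers for one matrix, the central limit hypothesis used is necessary as well as sufficient. We verify the hypotheses for mixing processes and show by example that ergodicity cannot replace the central limit hypothesis.

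## 1 Introduction

Synthetic control methods predict the untreated outcome of a treated unit by a weighted combination of control units (Abadie et al. 2010). Under a latent factor model, the control outcomes measure the factors with error, so least squares weights are generally inconsistent (Ferman and Pinto 2021). Building on Miao et al. (2018), Shi et al. (2021) use further proxies of the factors as instruments. Their Theorem 3 states that the resulting generalized method of moments (GMM) estimator of the weights and the treatment effect is asymptotically normal.

Results of this type are proved in two ways. The first uses the theory of nonlinear GMM, which establishes consistency through a uniform law of large numbers and then expands the moment function. Thus Liu et al. (2024) derive their extension of the theorem from Hall (2005, Theorem 3.2), and Qiu et al. (2024) rely on Wooldridge (1994). The second is the shortest we know and the closest to this note. It is the textbook argument for linear moments (Hayashi 2000, Proposition 3.1). One shows that a sample matrix is nonsingular with probability tending to one, solves for the estimator, and takes limits using the continuity of matrix inversion.

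In this note, we replace those three steps by one use of the triangle inequality, after multiplying the normal equations by a *constant* matrix. The ingredients are classical. Describing a GMM estimator only by the linear combinations of moments that it sets to zero goes back to Hansen (1982). Absorbing a small multiple of the estimation error is a standard device for Z-estimators (van der Vaart 1998, proof of Theorem 5.21). There it comes after consistency has been established, whereas here it suffices alone. The saving over the first route is substantial; the saving over the second, which is already short, is modest.

Section 2 reviews the model and fixes the statement to be proved. Section 3 contains the whole proof. Section 4 examines the regularity conditions, and Section 5 discusses scope. The appended Supplementary Material proves the claims of Section 4, none of which is used in Section 3.

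## 2 Review of the proximal synthetic control method

Unit $0$ is treated after period $T_0$, and all units are observed at $t=1,\dots,T$. Let $T_1=T-T_0$ and suppose that $T_0/T_1\to\rho\in(0,\infty)$. Write $Y_t$ for the outcome of the treated unit and $W_t=(W_{it})_{i\in\mathcal D}\in\mathbb R^p$ for the outcomes of a fixed donor pool $\mathcal D$. The potential outcomes are $Y_t(a)$ and $W_t(a)$, $a=0,1$, and the effect of interest is $\tau_t=E[Y_t(1)-Y_t(0)]$. All expectations that appear are assumed finite, and $\|\cdot\|$ denotes the Euclidean or operator norm. The following assumptions are those of Shi et al. (2021).

**Assumption 1** (Consistency). $(Y_t,W_t)$ equals $(Y_t(0),W_t(0))$ for $t\le T_0$ and $(Y_t(1),W_t(1))$ for $t>T_0$.

**Assumption 2** (Interactive fixed effects). With fixed loadings $\mu_i$ and random latent factors $\lambda_t$,
$$Y_t(0)=\mu_0^\top\lambda_t+\varepsilon_{0t},\qquad Y_t(1)=Y_t(0)+\tau_t,\qquad W_{it}(0)=W_{it}(1)=\mu_i^\top\lambda_t+\varepsilon_{it},$$
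where $E[\varepsilon_{it}\mid\lambda_t]=0$ for all $i$ and $t$.

**Assumption 3** (Synthetic control). $\mu_0=\sum_{i\in\mathcal D}\alpha_i\mu_i$ for some $\alpha\in\mathbb R^p$.

**Assumption 4** (Proxy). For $t\le T_0$, an observed $Z_t$ is independent of $(Y_t,W_t)$ given $\lambda_t$.

Suppose that $\tau_t=\tau$, and let $g$ be a chosen function with values in $\mathbb R^d$, $d\ge p$. Define
$$\theta=\begin{pmatrix}\alpha\\ \tau\end{pmatrix},\qquad D_t=\begin{pmatrix}W_t\\ \mathbf 1(t>T_0)\end{pmatrix},\qquad V_t=\begin{pmatrix}\mathbf 1(t\le T_0)\,g(Z_t)\\ \mathbf 1(t>T_0)\end{pmatrix},$$
and
$$\widetilde m(\vartheta)=\frac1T\sum_{t=1}^TV_t(Y_t-D_t^\top\vartheta),\qquad \widehat G=\frac1T\sum_{t=1}^TV_tD_t^\top,\qquad \xi_T=\sqrt T\,\widetilde m(\theta).$$
Let $\widetilde\Omega=\operatorname{diag}(\Omega,1)$, with $\Omega$ symmetric and positive definite. The estimator $\widehat\theta$ is any measurable minimizer of $\widetilde m(\vartheta)^\top\widetilde\Omega\,\widetilde m(\vartheta)$ over $\mathbb R^{p+1}$. This is a linear least squares problem, so a minimizer always exists.

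The asymptotic variance is built from two limits.

**Condition R** (Existence of the limits). (a) $\widehat G\xrightarrow{p}G$, a constant matrix of rank $p+1$. (b) $\operatorname{Var}(\xi_T)\to S$.

Theorem 3 of Shi et al. (2021) asserts that
$$\sqrt T(\widehat\theta-\theta)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=\Sigma_0S\Sigma_0^\top,\qquad \Sigma_0=(G^\top\widetilde\Omega G)^{-1}G^\top\widetilde\Omega, \tag{1}$$
where $S$ is also the covariance matrix of the limiting distribution of $\xi_T$. We take that clause in its usual meaning, $\xi_T\xrightarrow{d}N(0,S)$.

**Remark 1.** Shi et al. write $E[V_tD_t^\top]$ for $G$. This must be read as a long-run average, since at any single $t$ the matrix has rank at most $p$. Their formula for $\Sigma$ presupposes both the rank of $G$ and Condition R(b). They also require $E[g(Z_t)W_t^\top]$ to have full row rank, which with $d\ge p$ forces $d=p$; we allow every $d\ge p$. Their remaining hypotheses are a stationary, weakly dependent residual process and ten regularity conditions, D.1–D.10, listed in a supplement that was not available to us. Section 4 explains why no list of conditions that provides Condition R can yield (1) in a case that we do not cover.

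## 3 A direct approach to identification and inference

### 3.1 Moment conditions for the weights and the effect

Let $r_t=Y_t(0)-\alpha^\top W_t(0)$. Under Assumptions 2 and 3 the factors cancel, leaving $r_t=\varepsilon_{0t}-\sum_{i\in\mathcal D}\alpha_i\varepsilon_{it}$. Hence
$$E[r_t\mid\lambda_t]=0\quad\text{for all }t. \tag{2}$$
For $t\le T_0$, Assumption 1 makes $r_t$ a function of $(Y_t,W_t)$. Assumption 4 then gives $E[r_t\mid\lambda_t,Z_t]=E[r_t\mid\lambda_t]=0$, and so $E[r_t\mid Z_t]=0$. For $t>T_0$, we have $Y_t-\alpha^\top W_t=Y_t(1)-Y_t(0)+r_t$ and $E[r_t]=0$. Finally, when $\tau_t=\tau$, we have $Y_t-D_t^\top\theta=r_t$ in both periods, so $\xi_T=T^{-1/2}\sum_tV_tr_t$. These facts give the following result, which contains Theorems 1 and 2 of Shi et al. and follows their reasoning.

**Theorem 1** (Moment conditions). *Under Assumptions 1–3, $E[Y_t(0)]=E[\alpha^\top W_t]$ for all $t$, and $\tau_t=E[Y_t-\alpha^\top W_t]$ for $t>T_0$. Under Assumptions 1–4, $E[Y_t-\alpha^\top W_t\mid Z_t]=0$ for $t\le T_0$; if also $\tau_t=\tau$, then $E[\xi_T]=0$.*

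### 3.2 Asymptotic normality of the estimator

Suppose that Assumptions 1–4 and Condition R hold with $\tau_t=\tau$. Theorem 1, Condition R(b) and Chebyshev's inequality give $\xi_T=O_p(1)$. Define
$$B_T=(G^\top\widetilde\Omega G)^{-1}\widehat G^\top\widetilde\Omega,\qquad \delta_T=\|I-B_T\widehat G\|.$$
The inverse here is a constant, so $B_T$ is linear in $\widehat G$. Since $\Sigma_0G=I$, Condition R(a) gives
$$B_T\xrightarrow{p}\Sigma_0,\qquad \delta_T\xrightarrow{p}0. \tag{3}$$

Let $\Delta=\sqrt T(\widehat\theta-\theta)$, so that $\sqrt T\,\widetilde m(\widehat\theta)=\xi_T-\widehat G\Delta$. Every minimizer satisfies the normal equations $\widehat G^\top\widetilde\Omega(\xi_T-\widehat G\Delta)=0$. Thus $B_T\xi_T=B_T\widehat G\Delta$, that is,
$$\Delta-B_T\xi_T=(I-B_T\widehat G)\Delta. \tag{4}$$
When $\delta_T\le1/2$, the triangle inequality gives $\|\Delta\|\le\|B_T\xi_T\|+\|\Delta\|/2$. On that event, therefore,
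$$\|\Delta\|\le2\|B_T\xi_T\|,\qquad \|\Delta-B_T\xi_T\|\le2\delta_T\|B_T\xi_T\|. \tag{5}$$
By (3), the event has probability tending to one, the last bound is $o_p(1)$, and $B_T\xi_T=\Sigma_0\xi_T+o_p(1)$. With Slutsky's lemma, this proves the main theorem.

**Theorem 2** (Asymptotic normality). *Under Assumptions 1–4 with $\tau_t=\tau$ and Condition R,*
$$\sqrt T(\widehat\theta-\theta)=\Sigma_0\xi_T+o_p(1).$$
*Consequently, (1) holds whenever $\xi_T\xrightarrow{d}N(0,S)$. More precisely, (1) holds if and only if*
$$\Sigma_0\xi_T\xrightarrow{d}N(0,\Sigma). \tag{6}$$

**Remark 2.** Two common variants of the estimator are covered as well.

(i) Suppose that the criterion uses a symmetric positive semidefinite matrix $\widehat\Omega\xrightarrow{p}\widetilde\Omega$. Take $B_T=(G^\top\widetilde\Omega G)^{-1}\widehat G^\top\widehat\Omega$. Then (3)–(5) hold unchanged.

(ii) Suppose that the minimization is restricted to a set $\Theta$ containing a ball of radius $\eta>0$ about $\theta$. With probability tending to one, $\delta_T\le1/2$ and $2\|B_T\xi_T\|<\eta\sqrt T$. On this event, (5) puts an unrestricted minimizer inside $\Theta$. Every restricted minimizer is then an unrestricted one, so it too satisfies (5).

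### 3.3 Nonparametric identification

The identification statements in Section 3.1 use the factor model only through (2) and the equality $W_t(1)=W_t(0)$. Suppose instead that a bridge function $h$ satisfies $E[Y_t(0)\mid\lambda_t]=E[h(W_t(0))\mid\lambda_t]$. This is exactly (2) for $r_t=Y_t(0)-h(W_t(0))$.

Under Assumptions 1 and 4, the same lines give $E[Y_t-h(W_t)\mid Z_t]=0$ for $t\le T_0$. Under Assumption 1 and $W_t(1)=W_t(0)$, they give $E[Y_t(0)]=E[h(W_t)]$ for all $t$, and $\tau_t=E[Y_t-h(W_t)]$ for $t>T_0$. These are Theorems 5 and 4 of Shi et al., respectively.

## 4 The role of the regularity conditions

The equivalence in Theorem 2 shows that the short proof loses no generality. Consider any list of conditions that provides Condition R and under which (1) is true. That list implies (6), so every model satisfying it is covered by Theorem 2.

The hypotheses can also be checked from primitive conditions. Some care is needed, because $V_t$ changes form at $T_0$ and is not stationary even when the underlying data are. The following result is proved in Section A of the Supplementary Material.

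**Proposition 1** (Sufficient conditions). *Let Assumptions 1–4 hold with $\tau_t=\tau$. Suppose that $(\lambda_t,\varepsilon_{0t},(\varepsilon_{it})_{i\in\mathcal D},Z_t)_{t\ge1}$ is strictly stationary and ergodic, and that $E[g(Z_t)W_t^\top]$ has rank $p$.*

*(a) Condition R(a) holds.*

*(b) Let $f_t=(g(Z_t)^\top,1)^\top r_t$ have strong mixing coefficients $a(n)$. Suppose that $E\|f_t\|^{2+\kappa}<\infty$ and $\sum_na(n)^{\kappa/(2+\kappa)}<\infty$ for some $\kappa>0$. Then Condition R(b) holds and $\xi_T\xrightarrow{d}N(0,S)$. Hence (1) holds.*

The estimator does not use $Z_t$ after $T_0$, so any stationary continuation of the proxies may be used in this proposition.

Stationarity, ergodicity and a convergent variance are known not to imply a central limit theorem (Herrndorf 1983). The next example, verified in Section B, carries this fact over to the SC model. Its error process comes from a skew product on the torus; see Janson (1988) and Bernardo et al. (2004) for related constructions.

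**Example 1** (Ergodicity is not enough). Let $U_1,U_2$ be independent and uniform on $[0,1)$, and put
$$b=\sum_{j\ge1}2^{-j!},\qquad X_t=\sqrt2\cos\{2\pi(U_1+tU_2+t^2b)\}.$$
Let all $\lambda_t,\varepsilon_{1t},\varepsilon_{2t}$ be independent standard normal variables, independent of $(U_1,U_2)$. Take $T_0=T_1$, $\tau=0$, $g(z)=z$, and
$$Y_t=\lambda_t+X_t,\qquad W_t=\lambda_t+\varepsilon_{1t},\qquad Z_t=\lambda_t+\varepsilon_{2t}.$$
The data are strictly stationary and ergodic with moments of all orders, and $r_t$ is serially uncorrelated. Assumptions 1–4 and Condition R hold, with $S$ positive definite. Formula (1) would give $N(0,4)$ as the limit of $\sqrt T(\widehat\tau-\tau)$, but along a subsequence the limit is $N(0,2)$.

The clause on the limiting distribution of $\xi_T$ that accompanies (1) is therefore a substantive hypothesis.

## 5 Discussion

We have obtained the limiting distribution of the proximal SC estimator from identity (4). The resulting bound (5) holds in finite samples, and consistency is a consequence of it. Serial dependence and nonstationarity matter only through Condition R and (6).

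Two limits of scope remain. First, Condition R(a) excludes factors that trend so strongly that $\widehat G$ diverges. In that case the matrix $G$ in (1) does not exist and a different normalization is needed. Second, (4) relies on the moments being linear in the parameter. Inference for nonlinear bridge functions or nonlinear effect trajectories, which lies outside the theorem considered here, requires further arguments.

## Supplementary Material

### A Proof of Proposition 1

(a) Let $c=\rho/(1+\rho)\in(0,1)$, the limit of $T_0/T$. Write each post-treatment sum as a sum over $t\le T$ minus a sum over $t\le T_0$. Birkhoff's ergodic theorem gives, almost surely,
$$\widehat G\to G=\begin{pmatrix}c\,E[g(Z_1)W_1^\top]&0\\(1-c)\,E[W_1^\top]&1-c\end{pmatrix}.$$
If $G(x^\top,y)^\top=0$, the first block row gives $x=0$, and the last row then gives $y=0$. Thus $G$ has rank $p+1$.

(b) We use two facts from Ibragimov and Linnik (1971, Theorems 18.5.3 and 17.2.1).

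- For a centered, strictly stationary real sequence satisfying the stated moment and mixing conditions, the partial sums $s_n$ satisfy $\operatorname{Var}(s_n)/n\to\sigma^2\in[0,\infty)$ and $s_n/\sqrt n\xrightarrow{d}N(0,\sigma^2)$.
- Complex random variables bounded by one, measurable with respect to a past and a future at least $\ell$ periods apart, have covariance at most $16a(\ell)$ in modulus.

By Section 3.1, $f_t$ is centered. The two blocks of $\xi_T$ are $T^{-1/2}\sum_{t\le T_0}g(Z_t)r_t$ and $T^{-1/2}\sum_{t>T_0}r_t$. By the first fact, stationarity and the Cramér–Wold device, their variances converge to limits $S_0$ and $S_1$, and their laws converge to $N(0,S_0)$ and $N(0,S_1)$.

Delete the first $\ell=\lfloor\sqrt T\rfloor$ terms of the second block. This changes $\xi_T$ by $O(\sqrt{\ell/T})$ in $L^2$. By the second fact, the joint characteristic function of the two blocks now differs from the product of their characteristic functions by at most $16a(\ell)\to0$. Hence $\xi_T\xrightarrow{d}N(0,S)$ with $S=\operatorname{diag}(S_0,S_1)$.

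Since also $E\|\xi_T\|^2\to\operatorname{tr}S$, the variables $\|\xi_T\|^2$ are uniformly integrable. Therefore $\operatorname{Var}(\xi_T)\to S$. ∎

### B Verification of Example 1

*Stationarity and ergodicity.* The number $b$ is irrational, since its binary expansion is not eventually periodic. The map $(u,v)\mapsto(u+v+b,\,v+2b)$ preserves Lebesgue measure on the torus, and its $t$-th iterate has first coordinate $u+tv+t^2b$. Thus $X_t$ is strictly stationary.

The Fourier coefficients of an invariant $L^2$ function satisfy $|c_{j,k}|=|c_{j,k+j}|$, so they vanish for $j\ne0$. They also satisfy $c_{0,k}=e^{4\pi ikb}c_{0,k}$, so $c_{0,k}=0$ for $k\ne0$. The map is therefore ergodic. Adjoining an independent i.i.d. sequence preserves ergodicity.

*The limits.* Assumptions 1–4 hold by construction with $\alpha=1$. Integration over $U_1$ and $U_2$ gives $E[X_t]=0$ and $E[X_sX_t]=\mathbf 1(s=t)$. Hence $r_t=X_t-\varepsilon_{1t}$ is serially uncorrelated, has variance $2$, and is independent of the sequence $(Z_t)$. It follows that $\operatorname{Var}(\xi_T)=\operatorname{diag}(2,1)$.

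Section A gives $G=I/2$, so $\Sigma_0=2I$ and $\Sigma=\operatorname{diag}(8,4)$. With $n=T_0=T_1$, Theorem 2 gives
$$\sqrt T(\widehat\tau-\tau)=\sqrt{2/n}\sum_{t=n+1}^{2n}(X_t-\varepsilon_{1t})+o_p(1). \tag{7}$$

*The subsequence.* Let $q=2^{k!}$, $n=q^3$ and $b_k=\sum_{j\le k}2^{-j!}$. Since $0<b-b_k\le2q^{-k-1}$, replacing $b$ by $b_k$ changes $\sum_{t\le n}X_t$ by $O(n^3q^{-k-1})=o(1)$ as $k\to\infty$.

Because $qb_k$ is an integer, $e^{2\pi it^2b_k}$ has period $q$ in $t$. Splitting the modified sum by residue classes modulo $q$ writes it as $\sqrt2$ times the real part of a sum of $q$ geometric series, each with ratio $e^{2\pi iqU_2}$. Its absolute value is therefore at most $\sqrt2\,q/|\sin(\pi qU_2)|$.

As $qU_2$ is uniform modulo one, we obtain $\sum_{t\le n}X_t=O_p(q)=o_p(\sqrt n)$. By stationarity, the same holds for the sum of $X_t$ in (7). The remaining term of (7) has the law $N(0,2)$ exactly. ∎
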